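# Normalized neural network equivalent model: a fixed Fourier layer matches adaptive local approximation up to logarithms

Claude

*Autonomous unpublished manuscript*

Dear editor,

Yu et al. [1] replace a trained network by an "equivalent model". Its hidden parameters are assigned in advance, and its output weights solve a convex hinge-loss problem. Such fixed layers are known to attain optimal $L^2$ approximation orders on the Sobolev classes $W_2^r$ [2–4]. On these classes, however, nothing has to be learned about where to place the neurons. When the target has fine structure at unknown places and scales, a fixed layer with a linear output is limited by the Kolmogorov width, and trained networks can be polynomially better [5, 6]. This is a standard argument against equivalence.

We show that, in fixed dimension, this obstruction disappears when the layer has two linear outputs and one is divided by the other. A single Fourier layer of width $K\,\mathrm{polylog}(K/\varepsilon)$ then reproduces every Gaussian network with $K$ trained centers and widths to accuracy $\varepsilon$, provided the widths are at least $\varepsilon$ and the weights are at most $1/\varepsilon$ in size. Outside a set of measure $\varepsilon$, it also reproduces every bounded piecewise polynomial model of fixed degree on a dyadic tree with $K$ leaves. It follows that fixed layers attain the nonlinear uniform approximation order on $W_p^r$, for integer $r>d/p$, up to logarithms. Fitting data to a given tolerance remains a hinge-loss linear program. For classification no division is needed, since a positive denominator does not change signs.

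***The normalized equivalent model.*** Let $X=[0,1)^d$. For a finite set $\Omega\subset\mathbb Z^d$, the hidden layer is

$$\mathcal H_\Omega:=\operatorname{span}\{\cos(\pi\omega\cdot x/2),\ \sin(\pi\omega\cdot x/2):\omega\in\Omega\}.$$

For any linear space $\mathcal H$ of real functions, its normalized model is

$$\mathcal N(\mathcal H):=\{f_1/f_0:\ f_0,f_1\in\mathcal H,\ f_0>0\text{ on }X\}.$$

Given samples $D=\{(x_i,y_i)\}_{i=1}^m$ and a tolerance $t>0$, we solve

$$\min_{f_0,f_1\in\mathcal H_\Omega}\ \frac1{2m}\sum_{i=1}^m\sum_{\xi=\pm1}\Big(1-tf_0(x_i)+\xi\big(f_1(x_i)-y_if_0(x_i)\big)\Big)_+ .\tag{1}$$

By rescaling, the minimum is zero exactly when some pair satisfies $|f_1(x_i)-y_if_0(x_i)|<tf_0(x_i)$ for all $i$. Problem (1) is the unregularized hinge problem of [1] with twice as many rows and columns, so the ADMM of [1, 7] applies.

We compare this model with two adaptive families. The first consists of the Gaussian networks

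$$g(x)=\sum_{k=1}^Ka_k\exp(-|x-z_k|^2/\tau_k^2),\qquad z_k\in\mathbb R^d.\tag{2}$$

For the second, a *tree* is obtained from $X$ by repeatedly splitting a cube into its $2^d$ half-open dyadic children. All cubes so obtained are *nodes*, and the unsplit ones are *leaves*. Fix an integer $\kappa\ge1$. Each leaf $Q$ carries $\kappa$ nonzero polynomials $\Gamma_Q=(\Gamma_{Q,1},\dots,\Gamma_{Q,\kappa})$, called *cuts*. It also carries polynomials $P_{Q,\xi}$, $\xi\in\{\pm1\}^\kappa$, bounded by $1$ on $Q$. All degrees are at most $\kappa$. Put

$$g(x)=P_{Q,\operatorname{sign}\Gamma_Q(x)}(x),\qquad x\in Q,\tag{3}$$

with $\operatorname{sign}0=1$. Let $\mathcal S_K$ be the set of these functions with at most $K$ leaves. It contains adaptive piecewise polynomials and tree classifiers with curved boundaries inside the leaves.

***Theoretical behaviors.*** Positive constants $c,C$ depend only on $d$, $\kappa$ and the parameters of the class under discussion. The main result is the following equivalence, proved in Appendixes A and B.

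**Theorem 1.** Let $K\ge1$, $0<\varepsilon\le1/2$ and $\ell=\lceil\log_2(2K/\varepsilon)\rceil$. There is a set $\Omega$, depending only on $d,\kappa,K,\varepsilon$, with

$$|\Omega|\le CK\ell^{5d+5}$$

and the following properties.

(a) For every network (2) with $|a_k|\le1/\varepsilon$ and $\tau_k\ge\varepsilon$, some $f\in\mathcal N(\mathcal H_\Omega)$ satisfies $|f-g|\le\varepsilon$ on all of $X$.

(b) For every $g\in\mathcal S_K$, some $f\in\mathcal N(\mathcal H_\Omega)$ satisfies $|f|\le C$ on $X$, and $|f-g|\le\varepsilon$ outside a set of Lebesgue measure at most $\varepsilon$.

In both cases $f=f_1/f_0$, where $|f_0|,|f_1|\le1$ on $\mathbb R^d$ and $f_0\ge2^{-C\ell^4}$ on $X$. The denominator depends only on the centers and widths in (a), and only on the tree and cuts in (b).

Thus training the geometry can be replaced by choosing a denominator, and $O(\ell^4)$ bits per output weight suffice. If $g$ in (b) takes the values $\pm1$, then $\operatorname{sign}f_1=g$ outside the exceptional set.

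Next let $1\le p<\infty$, let $r>d/p$ be an integer, and put

$$E(\mathcal H):=\sup_{\|g\|_{W_p^r(X)}\le1}\ \inf_{f\in\mathcal N(\mathcal H)}\ \sup_{x\in X}|g(x)-f(x)|.$$

The following result is proved in Appendix C.

**Theorem 2.** Let $N\ge2$.

(a) There is a set $\Omega$ with $\dim\mathcal H_\Omega\le N$ and $E(\mathcal H_\Omega)\le C(N/\log^{4d+5}N)^{-r/d}$.

(b) With the infimum taken over all spaces of continuous functions of dimension at most $N$,

$$cN^{-r/d}\le\inf_{\mathcal H}E(\mathcal H)\le CN^{-r/d}.$$

For $p<2$, every $N$-dimensional space used without division has worst-case error at least $cN^{-r/d+1/p-1/2}$, even in $L^2$. This classical bound follows by testing on $2N$ disjoint bumps.

We now turn to generalization. Let the samples be drawn independently from a distribution $\rho$ on $X\times[-1,1]$. Let $D_{\rho_X}$ be the $L^2$ norm of the density of the marginal $\rho_X$, which is the distortion used in [1]. Define

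$$\mathcal R_t(g):=\mathbf P[\,|y-g(x)|\ge t\,].$$

For a quotient $f_1/f_0$, points with $f_0(x)\le0$ also count as failures. The following result is proved in Appendix D.

**Theorem 3.** Let $m\ge9$. There are layers $\Omega_1,\Omega_2,\Omega_4,\dots$, depending only on $d,\kappa,m$, with the following property. Suppose that $1/m\le t\le1$ and $D_{\rho_X}\le m$, and put

$$\Delta:=\inf_{K\ge1}\ \inf_{g\in\mathcal S_K}\{K+m\mathcal R_{t/2}(g)\}.$$

Solve (1) on these layers in turn, stop when the minimum is zero, and let $f_D=f_1/f_0$ come from any minimizer. With confidence at least $1-8/m$, the procedure stops at a layer of width at most $C\Delta\log^{4d+6}m$, and

$$\mathcal R_t(f_D)\le C\,\frac{\Delta}{m}\log^{4d+7}m.\tag{4}$$

For labels $\pm1$ and $t=1$, the same bound holds for the misclassification error of $\operatorname{sign}f_1$.

The bound (4) multiplies the error of the best tree by a logarithmic factor. It is therefore useful for nearly deterministic labels, and it does not give consistency under constant label noise. Part (b) of the next statement allows such noise, but its fitting problem is not convex.

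**Corollary 1.** (a) Let $d\ge2$ and $1\le s\le\kappa$, and let $\rho_X$ have a bounded density. Suppose that $y=\pm1$ is a Boolean function of the signs of at most $\kappa$ expressions $x_k-\phi(x_{-k})$. Here $x_{-k}$ omits the $k$th coordinate, and each $\phi$ lies in a fixed Hölder ball of order $s$. For large $m$, the classifier of Theorem 3 has error at most $Cm^{-s/(s+d-1)}\log^{4d+7}m$ with confidence $1-8/m$.

(b) Let $\rho_X$ be arbitrary, and let the regression function $f_\rho$ lie in the Sobolev ball of Theorem 2. Take the layer of Theorem 2(a) with $N=\lceil m^{d/(2r+d)}\rceil$, and clip its quotients to $[-1,1]$. If $\hat f$ minimizes the mean squared training error over this class to within $1/m$, then

$$\mathbf E\|\hat f-f_\rho\|_{L^2(\rho_X)}^2\le Cm^{-2r/(2r+d)}\log^Cm.$$

Both rates are minimax up to logarithms [8–10], and linear estimators miss the second when $p<2$ [5, 10].

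***Comparison with earlier results.*** This letter reports no experiments. Table 1 compares the approximation guarantees.

**Table 1** Uniform error on the unit ball of $W_p^r$ with $O(N)$ trained parameters, for $1\le p<2$ and integer $r>d/p$

| Model | Features | Error |
|---|---|---|
| Any linear model, including [1–4] | Fixed | At least $cN^{-r/d+1/p-1/2}$ |
| ReLU networks of logarithmic depth [5] | Trained | $N^{-r/d}$ up to logarithms |
| Normalized Fourier layer | Fixed | $N^{-r/d}$ up to logarithms |
| Best normalized linear space | Fixed | Exact order $N^{-r/d}$ |

The closest earlier results concern rational approximation. In one variable, rational functions match free-knot splines [11], a theory that began with Newman [12]. In $d$ variables, DeVore and Yu [13] obtain the order $K^{-r/d}$ in $L^q$ norms with rational functions of degree $K$. The polynomials of that degree form a space of dimension about $K^d$. Theorem 2 reduces this dimension to order $K$. The reductions of threshold functions and networks to polynomials and rational functions in [14, 15] are also stated in terms of degree.

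Several ingredients are borrowed. Fitting quotients by linear inequalities is classical [16], and Somorjai [17] showed that quotients from a thin system can approximate far more than its span. We use Newman's polynomial as in [14], and the subdivision rule of Birman and Solomyak [18]. The use of random subspaces for uniform approximation goes back to Kashin [19]. The new step combines very accurate reproduction on a few cubes of each level with geometrically separated amplitudes, which the division then removes.

Theorem 1 has three limitations. First, $\Omega$ comes from one random draw, independent of the data, and is not explicit. Second, the theorem extends to one analytic increasing sigmoid (Appendix E), but we do not prove it for the logistic function. Third, locality of the target matters. Appendix E shows that matching all ReLU networks with $K$ neurons requires dimension at least $cK^{d/2}/\log K$. Other separations between fixed and learned features appear in [20, 21].

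***Conclusion.*** In fixed dimension, adaptation to unknown locations and scales does not require a trained hidden layer. A fixed Fourier layer and one division reproduce the Gaussian networks and trees of Theorem 1 with a polylogarithmic increase in size. For nearly deterministic labels, the resulting model is learned by hinge-loss linear programs.

**Supporting information** Appendixes A–E below contain the proofs.

## Appendix A. Gluing local quotients

A dyadic cube of side $2^{-j}$ has *level* $j$. The *depth* of a tree is its largest level, and its *breadth* is the largest number of nodes on one level. The breadth is at most the number of leaves. We write $3Q$ for the closed cube concentric with $Q$ and three times as wide.

**Proposition A1.** For integers $K\ge1$ and $L\ge2$, there is a set $\Omega(K,L)$ of at most $CKL^{4d+5}$ frequencies with the following property. Take any tree of breadth at most $K$ and depth at most $L$. For each leaf $Q$, take polynomials $U_Q,W_Q$ of degree at most $L^2$ with

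$$2^{-L^3}\le W_Q\le1,\qquad |U_Q|\le W_Q\qquad\text{on }3Q.$$

Then there are $f_0,f_1\in\mathcal H_{\Omega(K,L)}$, bounded by $1$, such that every $x\in X$ satisfies $f_0(x)\ge2^{-CL^4}$ and

$$\operatorname{dist}\Big(\frac{f_1(x)}{f_0(x)},\ \operatorname{conv}\Big\{\frac{U_Q(x)}{W_Q(x)}:Q\text{ a leaf},\ x\in3Q\Big\}\Big)\le2^{-L}.$$

The function $f_0$ does not depend on the $U_Q$.

We use the following consequence of the restricted isometry theorem of Rudelson and Vershynin [22]; see [23, Theorems 4.5, 6.9 and 12.31].

**Lemma A2.** For integers $M\ge2$ and $S\ge1$, there is a set of at most $CS\log^4(M^d)$ characters of $\mathbb Z_M^d$ such that every $u:\mathbb Z_M^d\to\mathbb C$ orthogonal to them satisfies

$$\sum_{z\in T}|u(z)|\le\frac12\sum_z|u(z)|\qquad\text{whenever }|T|\le S.$$

A uniformly random choice works with high probability. If $2S>M^d$, one takes all characters.

We work on $\mathbb T=(\mathbb R/4\mathbb Z)^d$ with its Haar probability measure and characters $e_\omega(x)=e^{i\pi\omega\cdot x/2}$. Set

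$$n=C_0L^4,\qquad\delta=2^{-n/2},\qquad B=3(9n)^d,\qquad A=\frac{2^{-L^3-L}}{16B}.$$

The integer $C_0=C_0(d)$ is chosen so large that $\delta\le A^{L+1}$, and that the bounds by $\delta$ in (A2) and (A3) below hold.

We need a standard cutoff. Let $v$ be the convolution of $\mathbf 1_{[-2,2]}$ with $n$ copies of $\frac n2\mathbf 1_{[-1/n,1/n]}$. Then $0\le v\le1$, $v=1$ on $[-1,1]$, and $v=0$ outside $(-3,3)$. Also $\|v^{(k)}\|_\infty\le n^k$ for $k\le n$, with derivatives taken weakly. Its Fourier transform satisfies

$$\varphi(t):=\int v(s)e^{ist}ds=\frac{2\sin2t}{t}\Big(\frac{\sin(t/n)}{t/n}\Big)^n,\qquad|\varphi(t)|\le4\min\{1,(n/|t|)^n\}.$$

**Lemma A3.** Let $0\le j\le L$ and $h=2^{-j}$. There is a set $\Omega^{(j)}$ of at most $CKL^{4d+4}$ frequencies with the following property. Let $E$ be a nonempty union of at most $K$ closed cubes of level $j$, and let the real function $F\in C(\mathbb T)$ satisfy

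$$\|F\|_\infty\le3^d,\qquad\|\partial_i^nF\|_\infty\le3^d(3n/h)^n\quad(1\le i\le d).\tag{A1}$$

Then some $f\in\mathcal H_{\Omega^{(j)}}$ satisfies $|f-F|\le B\delta$ on $E$ and $|f-F|\le B$ on $\mathbb T$.

*Proof.* **Step 1: a localized kernel.** Put $R=4n/h$ and

$$V=\sum_\omega\Big(\prod_{i=1}^dv(\omega_i/R)\Big)e_\omega.$$

This kernel is real and even. By Poisson summation, its $i$th factor is $R\sum_{k\in\mathbb Z}\varphi(R(\pi x_i/2+2\pi k))$. We have $\int|\varphi|\le16n$ and $\int_{|t|\ge2n}|\varphi|\le32\cdot2^{-n}$. Hence, with distances measured on $\mathbb T$,

$$\|V\|_1\le(3n)^d,\qquad\int_{\|x\|_\infty\ge h}|V|\le6d(3n)^{d-1}2^{-n}\le\delta.\tag{A2}$$

Integration by parts and (A1) give $|\hat F(\omega)|\le3^d2^{-n}(R/\|\omega\|_\infty)^n$ for $\omega\ne0$. Moreover $0\le\hat V\le1$, and $\hat V(\omega)=1$ for $\|\omega\|_\infty\le R$. Summing over the other frequencies gives

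$$\|F-V*F\|_\infty\le CR^d2^{-n}\le\delta.\tag{A3}$$

**Step 2: the frequencies.** Apply Lemma A2 with $M=6R+1$ and $S=K(20n)^d$. Represent its characters by a set $\Omega^{(j)}\subset\{-3R,\dots,3R\}^d$. This set has the stated size, since $\log M\le CL$.

Let $E^+$ be the union of the cubes $3Q$, where $Q$ runs over the cubes forming $E$. It contains at most $K(3hM/4+1)^d\le S$ points of any translate of the grid $(4/M)\mathbb Z_M^d$.

Suppose that $u$ has spectrum in $\{-3R,\dots,3R\}^d\setminus\Omega^{(j)}$. For every $y\in\mathbb T$, Lemma A2 applies to $z\mapsto u(y+4z/M)$, with $T=\{z:y+4z/M\in E^+\}$. Integrating over $y$ gives $\int_{E^+}|u|\le\frac12\|u\|_1$, that is,

$$\|u\|_1\le2\int_{\mathbb T\setminus E^+}|u|.\tag{A4}$$

**Step 3: duality.** Give $C(\mathbb T)$ the norm $\max\{\delta^{-1}\|\cdot\|_{C(E)},\|\cdot\|_{C(\mathbb T)}\}$. By the Hahn–Banach and Riesz theorems, the distance from $F$ to $\mathcal H_{\Omega^{(j)}}$ equals $\int F\,d\mu$ for a real measure $\mu=\mu_1+\mu_2$ that annihilates $\mathcal H_{\Omega^{(j)}}$ and satisfies

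$$\operatorname{supp}\mu_1\subset E,\qquad\delta\|\mu_1\|+\|\mu_2\|\le1.$$

The function $u=V*\mu$ satisfies (A4). Points outside $E^+$ have distance at least $h$ from $E$, so (A2) gives

$$\|u\|_1\le2\big(\delta\|\mu_1\|+(3n)^d\|\mu_2\|\big)\le2(3n)^d.$$

By (A3),

$$\int F\,d\mu=\int Fu+\int(F-V*F)\,d\mu\le2(9n)^d+\delta\|\mu\|\le B.$$

A nearest point of $\mathcal H_{\Omega^{(j)}}$ is the required $f$. ∎

*Proof of Proposition A1.* Let $\Omega(K,L)=\bigcup_{j\le L}\Omega^{(j)}$. For a cube $Q$ with center $z$ and side $h$, put

$$\chi_Q(x)=\prod_iv\big(2(x_i-z_i)/h\big).$$

It equals $1$ on $Q$ and vanishes outside the interior of $3Q$. For each level $j$ of the tree, define

$$F_{0,j}=\sum_Q\chi_QW_Q,\qquad F_{1,j}=\sum_Q\chi_QU_Q,$$

where the sums run over the leaves of level $j$. These functions are supported in $[-1,2]^d$, so we may regard them as functions on $\mathbb T$.

Since $L^4\le n$, Markov's inequality bounds $\partial_i^kW_Q$ and $\partial_i^kU_Q$ by $(n/h)^k$ on $3Q$. Also $|\partial_i^k\chi_Q|\le(2n/h)^k$, and at most $3^d$ cutoffs of one level are nonzero at a point. Leibniz's rule now gives (A1).

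Let $E_j$ be the union of the closures of *all nodes* of level $j$. For $a=0,1$, let $f_{a,j}$ approximate $F_{a,j}$ as in Lemma A3 with $E=E_j$. Put

$$f_a=\sum_jA^jf_{a,j},\qquad G_a=\sum_jA^jF_{a,j}.$$

Let $x$ lie in a leaf of level $k$. Then $x\in E_j$ for every $j\le k$. All terms of $G_0$ are nonnegative, so $G_0(x)\ge A^k2^{-L^3}$. Therefore

$$|f_a(x)-G_a(x)|\le\sum_{j\le k}A^jB\delta+\sum_{j>k}A^jB\le4BA^{k+1}\le2^{-L-2}G_0(x).\tag{A5}$$

Since $|G_1|\le G_0$, it follows that $f_0(x)\ge G_0(x)/2$ and

$$\Big|\frac{f_1(x)}{f_0(x)}-\frac{G_1(x)}{G_0(x)}\Big|\le2^{-L}.$$

The quotient $G_1(x)/G_0(x)$ is a convex combination of the numbers $U_Q(x)/W_Q(x)$, with weights proportional to $A^{\operatorname{level}(Q)}\chi_Q(x)W_Q(x)$. Finally, $|f_a|\le2(B+3^d)\le4B$ everywhere. Dividing both functions by $4B$ completes the proof. ∎

Below we multiply such a quotient by a number $\Lambda\ge1$ by dividing $f_0$ by $\Lambda$. This preserves the bounds $|f_0|,|f_1|\le1$.

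## Appendix B. Proof of Theorem 1

We construct one frequency set for each part and take their union.

*Proof of (a).* Starting from $X$, split a cube $Q$ of side $h$ whenever some $k$ satisfies

$$\tau_k<h\quad\text{and}\quad\operatorname{dist}(z_k,3Q)<\tau_k\sqrt{2\ell}.$$

Since $\tau_k\ge\varepsilon$, the depth is at most $\ell$. Each $k$ causes at most $C\ell^{d/2}$ splits on a level, so the breadth is at most $CK\ell^{d/2}$.

Let $Q$ be a leaf with center $z$ and side $h$. If $\tau_k<h$, the $k$th Gaussian is at most $e^{-2\ell}$ on $3Q$, and we replace it by zero.

If $\tau_k\ge h$ and $x\in3Q$, its entire extension is bounded by $e^{9d}$ at the points $z+\zeta(x-z)$ with $\zeta\in\mathbb C$ and $|\zeta|\le2$. By Cauchy's estimate, its Taylor polynomial at $z$ of degree $2\ell+13d$ has error at most $2^{-2\ell}$ on $3Q$.

Summing over $k$ gives a polynomial $P_Q$ with

$$|g-P_Q|\le K\varepsilon^{-1}2^{-2\ell}\le\varepsilon/4,\qquad|P_Q|\le2^\ell\qquad\text{on }3Q.$$

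Apply Proposition A1 with $W_Q=1$, $U_Q=2^{-\ell}P_Q$ and $L=C\ell$, and multiply the quotient by $2^\ell$. The error is at most $\varepsilon/4+2^{\ell-L}\le\varepsilon$. The number of frequencies is at most $CK\ell^{d/2}\ell^{4d+5}$. ∎

For (b) and for Theorem 3 we need a pointwise statement. Consider a function (3) whose tree has depth at most $\ell$ and whose cuts are bounded by $1$ on their leaves. For an integer $\lambda\ge\ell$, call $x\in X$ *regular* if both of the following hold:

- Each coordinate of $x$ has distance at least $2^{-\lambda}$ from $2^{-\ell}\mathbb Z$.
- Each cut of the leaf containing $x$ has modulus at least $2^{-\lambda}$ at $x$.

**Lemma B1.** There is an integer $C_1=C_1(d,\kappa)$ with the following property. If the tree has breadth at most $K$, then some $f\in\mathcal N(\mathcal H_{\Omega(6^dK,C_1\lambda)})$ satisfies $|f|\le C$ on $X$ and $|f-g|\le2^{-\lambda}$ at every regular point. Its numerator and denominator are bounded by $1$. The denominator is at least $2^{-C\lambda^4}$ on $X$ and depends only on the tree and cuts.

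*Proof.* Build a second tree from $X$. Split a cube $Q$ exactly when $Q$, or a cube of the same level touching it, is split in the first tree. The new tree has depth at most $\ell$ and breadth at most $6^dK$.

Fix a new leaf $Q$. Each cube of its level contained in $3Q\cap X$ lies in a single old leaf. By equivalence of norms on polynomials of degree at most $\kappa$, all polynomials attached to these old leaves are bounded on $3Q$ by a constant $\Lambda=\Lambda(d,\kappa)\ge2$.

List the cuts of these old leaves together with the $2d$ functions $x_i-a$ that define the faces of $Q$. Divide them by $\Lambda$ and call the results $T_1,\dots,T_\nu$. Then $\nu\le3^d\kappa+2d$ and $|T_i|\le1$ on $3Q$.

Each $\xi\in\{\pm1\}^\nu$ selects a polynomial $P_\xi$. Its face signs select one of the $3^d$ cubes in $3Q$, and the cut signs of the corresponding old leaf then select a polynomial through (3). Put $P_\xi=0$ if the face signs are inconsistent or select a cube outside $X$.

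Let $b=\lambda+C$ be an integer with $2^{-b}\le2^{-\lambda}/\Lambda$ and $2\Lambda\nu9^{-b}\le2^{-\lambda-1}$. Following Newman [12], put

$$q(u)=\prod_{k=0}^b\Big(\frac{u+2^{-k}}2\Big)^{2b}.$$

On $[-1,1]$ we have $0\le q\le1$ and $q(|u|)\ge2^{-b(b+1)(b+2)}$. Moreover,

$$q(-u)\le9^{-b}q(u)\qquad(2^{-b}\le u\le1).\tag{B1}$$

Indeed, every ratio $|2^{-k}-u|/(2^{-k}+u)$ is at most $1$, and a ratio with $2^{-k-1}\le u\le2^{-k}$ is at most $1/3$.

Define

$$w_\xi=2^{-\nu}\prod_{i=1}^\nu q(\xi_iT_i),\qquad W_Q=\sum_\xi w_\xi,\qquad U_Q=\Lambda^{-1}\sum_\xi w_\xi P_\xi.$$

These polynomials have degree at most $C\lambda^2$. On $3Q$ they satisfy $2^{-C\lambda^3}\le W_Q\le1$ and $|U_Q|\le W_Q$.

For fixed $x\in3Q$, the numbers $w_\xi(x)/W_Q(x)$ form a product probability distribution on sign vectors. Let $x$ be regular. By (B1), with probability at least $1-\nu9^{-b}$, the vector $\xi$ has the true sign for every face and for every cut of the old leaf containing $x$. In that event $P_\xi(x)=g(x)$. Hence

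$$|\Lambda U_Q(x)/W_Q(x)-g(x)|\le2\Lambda\nu9^{-b}\le2^{-\lambda-1}.$$

Apply Proposition A1 with $L=C_1\lambda$ and multiply the quotient by $\Lambda$. For large $C_1$, its hypotheses hold and $\Lambda2^{-L}\le2^{-\lambda-1}$. ∎

*Proof of (b).* Truncate the tree at level $\ell$. On the truncated cubes set $g=0$ and use constant cuts. They have total measure at most $K2^{-\ell d}\le\varepsilon/2$.

Normalize every cut to have supremum norm $1$ on its leaf. The Remez inequality of [24] states that such a polynomial $\Gamma$, of degree at most $\kappa$, satisfies $|\{x\in Q:|\Gamma(x)|\le\eta\}|\le4d\eta^{1/\kappa}|Q|$. Consequently,

$$|\{x\in X:x\text{ is not regular}\}|\le C2^{\ell-\lambda}+C2^{-\lambda/\kappa}.\tag{B2}$$

Choose $\lambda=C\ell$ so that this is at most $\varepsilon/2$, and apply Lemma B1. ∎

## Appendix C. Proof of Theorem 2

Extend $g$ to $\mathbb R^d$ with Sobolev norm at most $C$. For a cube $Q$ of side $h$, the Sobolev and Bramble–Hilbert inequalities give a polynomial $P_Q$ of degree less than $r$ with

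$$\|g-P_Q\|_{L^\infty(3Q)}\le Ch^{r-d/p}|g|_{W_p^r(3Q)}.$$

Given $0<\eta\le1/2$, split $Q$ whenever the right-hand side exceeds $\eta$. The cubes $3Q$ of one level have bounded overlap. The number of splits at side length $h$ is therefore at most

$$\min\{h^{-d},\ C\eta^{-p}h^{rp-d}\}.$$

These bounds decay geometrically on both sides of $h=\eta^{1/r}$. Hence the depth is at most $C\log(1/\eta)$, and level $j$ has at most $K_j$ nodes, where the integers $K_j$ do not depend on $g$ and satisfy

$$\sum_jK_j\le C\eta^{-d/r}.$$

For every leaf, $|g-P_Q|\le\eta$ and $|P_Q|\le\Lambda$ on $3Q$, where $\Lambda\ge1$ is a constant. Put $W_Q=1$ and $U_Q=P_Q/\Lambda$.

*Proof of (a).* Proposition A1 with $L=\lceil C\log(1/\eta)\rceil$ gives error at most $2\eta$ in dimension at most $C\eta^{-d/r}\log^{4d+5}(1/\eta)$. Take $\eta$ to be a sufficiently large multiple of $(N/\log^{4d+5}N)^{-r/d}$. For bounded $N$, use $\Omega=\{0\}$. ∎

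*Proof of (b).* Label the dyadic cubes of level $j$ by distinct real numbers $\theta_Q$, and take the features

$$x^\alpha\sum_{Q\text{ of level }j}\theta_Q^k\,\chi_Q(x),\qquad|\alpha|<r,\quad0\le k<3^dK_j.$$

Over all levels they span a space of dimension at most $C\eta^{-d/r}$.

By Lagrange interpolation in $\theta$, this space contains a sum $\sum_Q\chi_Q\tilde P_Q$ over level $j$ in which any $3^dK_j$ of the polynomials $\tilde P_Q$, of degree less than $r$, are prescribed. Prescribe them on all cubes that equal or touch a node of level $j$. Use $W_Q$ or $U_Q$ on leaves, and zero on the other prescribed cubes.

This gives functions $f_{a,j}$ equal to $F_{a,j}$ on $E_j$. Thus the first inequality of (A5) holds with $\delta=0$ and some finite $B$. Taking $A$ small enough and multiplying by $\Lambda$ gives a quotient with error at most $2\eta$. The choice $\eta=CN^{-r/d}$ proves the upper bound.

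For the lower bound, take $N+1$ disjoint smooth bumps of width comparable to $N^{-1/d}$ and height $cN^{-r/d}$. Every signed sum of them lies in the unit ball. The values of a space of dimension at most $N$ at their centers satisfy a nontrivial linear relation. Some strict sign pattern is therefore missed by all numerators, and hence by all quotients. The corresponding sum of bumps has error at least $cN^{-r/d}$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\ell=\lceil8\log_2m\rceil$. Choose $\lambda=C\ell$ so that the bound in (B2) is at most $m^{-6}$ and $2^{-\lambda}\le1/(2m)$. Define $\Omega_k=\Omega(6^dk,C_1\lambda)$ for $k=1,2,4,\dots$. The width of this layer is at most $N_k:=\lceil Ck\log^{4d+5}m\rceil$.

**Step 1: the stopping layer.** We have $1\le\Delta\le m+1$. Fix $K$ and $g\in\mathcal S_K$ with $K+m\mathcal R_{t/2}(g)\le2\Delta$, so that $K\le4m$. Truncate its tree at level $\ell$ and normalize its cuts as in Appendix B.

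By the Cauchy–Schwarz inequality, $\rho_X(Z)\le m|Z|^{1/2}$ for every Borel set $Z$. In particular, each cube of level $\ell$ has mass at most $m^{-3}$. The following events fail with probabilities at most $1/m$, $4/m$, $1/m$ and $1/m$, respectively.

1. The sample points lie in distinct cubes of level $\ell$.
2. No sample point lies in a truncated cube.
3. Every sample point is regular.
4. For the original $g$, the number $J$ of indices with $|y_i-g(x_i)|\ge t/2$ is at most $2m\mathcal R_{t/2}(g)+\log m$.

The last estimate follows from $\mathbf Ee^J\le\exp((e-1)m\mathcal R_{t/2}(g))$.

Suppose that all four events hold. For each of these $J$ indices, refine the tree down to the cube of level $\ell$ containing $x_i$, and set all polynomials $P_{Q,\xi}$ of that cube equal to $y_i$. All other polynomials and all cuts are inherited.

The new tree has breadth at most $K+2^dJ$, and the sample points remain regular. The new function differs from $y_i$ by less than $t/2$ at every $x_i$. By Lemma B1, the minimum in (1) is zero whenever $k\ge K+2^dJ$. The procedure therefore stops at some $k\le C\Delta\log m$, which gives the bound on the width.

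**Step 2: generalization.** The event $|f_1(x)-yf_0(x)|<tf_0(x)$ is determined by two strict homogeneous linear inequalities in at most $2N_k$ coefficients. By Sauer's lemma, these events produce at most $\Pi=(4m+1)^{2N_k}$ patterns on $2m$ points.

We use the following bound from [25]: for $\eta m\ge8$, the probability that some hypothesis has no sample failure but has failure probability above $\eta$ is at most $2\Pi\,2^{-\eta m/2}$. Take $\eta=CN_k\log m/m$ and sum over $k$. The total is at most $1/m$, and (4) follows.

Finally, for $y=\pm1$, the inequality $|f_1-yf_0|<f_0$ implies $yf_1>0$. ∎

*Proof of Corollary 1.* (a) Split every cube that meets one of the graphs, down to side length $h$. The graphs are Lipschitz, so there are at most $Ch^{1-d}$ leaves. On larger leaves the label is constant. On leaves of side $h$, replace each $\phi$ by its Taylor polynomial to obtain the cuts.

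A point can be misclassified only if it lies within $Ch^s$ of a graph in the corresponding coordinate direction. Hence $\Delta\le C(h^{1-d}+mh^s)$. Take $h$ comparable to $m^{-1/(s+d-1)}$.

(b) The set $\{(x,u):f_1(x)/f_0(x)>u\}$ equals $\{(x,u):f_1(x)-uf_0(x)>0\}$. Thus the clipped class $\mathcal F$ has pseudo-dimension at most $2N$. For such a class with values in $[-1,1]$, the standard least-squares bound [26, Theorems 9.4 and 11.4] is

$$\mathbf E\|\hat f-f_\rho\|^2_{L^2(\rho_X)}\le2\inf_{f\in\mathcal F}\|f-f_\rho\|^2_{L^2(\rho_X)}+\frac{CN\log m}{m}.$$

Since $|f_\rho|\le1$, clipping does not increase the approximation error. Now apply Theorem 2(a). ∎

## Appendix E. A sigmoid version and the role of locality

**A sigmoid version.** Let

$$\sigma(u)=c_0\int_{-\infty}^u\frac{2+\cos s}{1+s^2}\,ds,$$

where $c_0$ is chosen so that $\sigma(+\infty)=1$. This sigmoid is real analytic and strictly increasing. As $b\to\infty$ through multiples of $2\pi$,

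$$c_0^{-1}b^2\big(\sigma(u+b)-\sigma(u+b+\pi)\big)\longrightarrow2\sin u-2\pi$$

uniformly on compact sets.

Consider the neurons $\sigma(\pi\omega\cdot x/2+b+k\pi/2)$ with $\omega\in\Omega\cup\{0\}$ and $0\le k\le3$. As in [1], they share equally spaced thresholds. For large $b$, their span approximates each basis function of $\mathcal H_\Omega$ on $X$ as closely as we wish.

In Theorem 1, the Fourier coefficients are bounded and $f_0$ is bounded below, uniformly over the targets. One sufficiently large $b$ therefore gives parts (a) and (b) for this sigmoid layer, with error $2\varepsilon$.

**The role of locality.** Let $M\ge4$ be a power of two, let $I=\{0,\dots,M-1\}^d$, and let $\psi(u)=1-4\operatorname{dist}(u,\mathbb Z)$. For $w\in I$, the function

$$g_w(x)=\psi\big(w\cdot x+1/(2M)\big)$$

is a ReLU network on $X$ with one hidden layer of $O(M)$ neurons.

At the points $z/M$ with $z\in I$, we have $|g_w|\ge2/M$. Its sign there is $\Psi(w\cdot z)$, where $\Psi:\mathbb Z_M\to\{\pm1\}$ equals $1$ exactly on a cyclic interval of length $M/2$. Only odd frequencies occur in $\Psi$, and the moduli of its Fourier coefficients sum to at most $C\log M$.

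For odd $a$, the matrix $(e^{2\pi iaw\cdot z/M})_{w,z\in I}$ has spectral norm $M^{d/2}$. Hence the sign matrix $\Sigma=(\Psi(w\cdot z))_{w,z\in I}$ has norm at most $CM^{d/2}\log M$.

Forster's theorem [27] states that every real matrix with the strict sign pattern $\Sigma$ has rank at least $|I|/\|\Sigma\|$. If $\mathcal N(\mathcal H)$ approximates every $g_w$ uniformly within $1/M$, the values of the numerators form such a matrix. Therefore

$$\dim\mathcal H\ge cM^{d/2}/\log M.$$

For $d\ge3$, Theorem 1(a) thus cannot be extended to all ReLU networks, whatever fixed features are used.
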